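\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{The detection threshold of cross-fitted\\ new-physics searches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cross-fitted search for new physics scores each of $K$ folds with a function
fitted to the others, so that every event serves for both fitting and testing.
We ask whether, with the best possible learner, it can detect everything that
the full data set can. For Poisson data, independent fold assignment, fixed $K$
and signals that add events, it cannot. If a family of signals is asymptotically
undetectable from slightly more than $K-1$ folds, then for every learner the
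standardized fold scores have the same joint limit laws with and without the
signal. This holds although any two training sets together contain all the data.
It follows from a finite-sample bound for monotone decision rules of limited
algebraic complexity, proved by a reduction to multiparty communication.
Conversely, for a known Reference and a bounded signal-to-background ratio, any
family that can be detected reliably from $K-1$ folds is detected by some
learner. Every such family with a sharp detection threshold therefore needs
exactly $K/(K-1)$ times more exposure under cross-fitting, the same as under a
single split with that training size. For a narrow resonance on a large
background the transition is abrupt: below the threshold the pooled score is
blind for every learner, and above it a simple learner attains the optimal
exponent of the global $p$-value.
\end{abstract}

\section{Introduction}\label{sec:intro}

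A search with a learned test statistic asks two things of its events: they must
suggest a departure from the Reference model, and they must establish its
significance. The New Physics Learning Machine (NPLM)~\cite{DW} uses all events
for both at once. Ref.~\cite{GLPW} argued that this is necessary, and found
numerically that an even train--test split is about as costly as losing half the
data. Lei~\cite{Lei} responded with cross-fitting: each of $K$ folds is scored by
a \emph{witness}, a function fitted to the other $K-1$, and the scores are pooled.
Weakly supervised searches use folds in a similar way~\cite{CHN,HNS,GRL}. In the
dilepton benchmark of Ref.~\cite{Lei} the cross-fitted test is ahead of NPLM on a
broad deformation and behind it on a narrow resonance, and better witnesses are
proposed as a remedy. This raises a question about the format of the test. If the
witness can be engineered without limit, which signals come within reach?

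One might guess that a witness is useless when its training events cannot detect
the signal. There are two difficulties with this guess. As stated it is false:
such a witness can have a divergent held-out significance
(Proposition~\ref{prop:sliver}). More seriously, it concerns one fold at a time.
Any two training sets together contain every event, so the signal could appear
in the dependence between the fold scores even if each score looks like
background. That dependence is large enough to affect the
calibration~\cite{Lei,HNS}, and a learner could be designed to exploit it.

Earlier comparisons of split and full-sample tests treat particular statistics.
Cox~\cite{Cox} analyzed selecting the largest of several means on one part of a
sample and testing it on the other, which is the single-split form of our
resonance example. More recent work covers split
$U$-statistics~\cite{KR} and split likelihood ratios~\cite{SD}. Central limit
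theorems show that cross-fitting attains the smallest variance among splitting
schemes~\cite{Fava1}, and describe some nonregular cases~\cite{Fava2}, under
conditions on the learner. Ref.~\cite{HNS} compares sensitivities by simulation.
These results leave open what an arbitrary learner could achieve. We answer this
with three results, for a fixed number of folds and signals that add events to a
Poisson background.
\begin{itemize}
\item \emph{A limit for all learners.} If a family of signals cannot be detected
from $K-1$ folds plus an arbitrarily small fixed part of the last one, it leaves
no trace in the joint limit law of the standardized fold scores, or in their
pooled value (Theorem~\ref{thm:main} and Corollary~\ref{cor:blind}). No assumption
is made on the learner or on the shapes of the signals. The variance-corrected
statistic of Ref.~\cite{Lei} is covered under conditions on its variance
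estimate.
\item \emph{A matching learner.} If the family can be detected reliably from
$K-1$ folds, the Reference is known and the signal-to-background ratio is
bounded, an explicit witness has divergent held-out significance
(Theorem~\ref{thm:ach}). Cross-fitting therefore multiplies any sharp threshold
in exposure by exactly $K/(K-1)$.
\item \emph{An abrupt transition.} For a resonance in one of many well-populated
bins, the pooled score passes at this threshold from no sensitivity to the
full-data significance, on the logarithmic scale (Theorem~\ref{thm:res}).
\end{itemize}

The proof of the first result views the fits as players in the
number-on-the-forehead model of communication~\cite{CFL}, where each player sees
every input but one. We borrow the addressing construction used there for
simultaneous messages~\cite{NW,BGKL,BPSW}, and the counting of sign
patterns~\cite{Warren,AFR}. Communication bounds have been applied to detection
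problems before, with the data divided among the players~\cite{BGMNW,RWYZ}. The
new steps are a reduction that works for any signal family with overlapping
training sets, by hiding incomplete copies of the signal in the data, and a
proof that each player can then compute its held-out score to good accuracy.

Section~\ref{sec:setup} defines the model and the class of tests.
Section~\ref{sec:main} states the general results, Section~\ref{sec:res} applies
them to a resonance, and Section~\ref{sec:disc} discusses their scope. All proofs
are in the appendices.

\section{Statistical setup}\label{sec:setup}

Limits are taken along a sequence of problems. The Reference, the signals and
the learners may all change along it, and we suppress the index.

\paragraph{Data.} Under the null hypothesis $\PP_0$, the features $X_i$ of the
events form a Poisson process with finite intensity measure $n$ on a Borel
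subset $\mathcal X$ of a Euclidean space. This is the Reference at the true
nuisance value. Each event receives an independent uniform label $u_i\in[0,1]$,
which determines its fold. We write $W$ for all side information, such as an
auxiliary measurement, a Reference sample and random seeds. It is independent of
the data and has the same law under both hypotheses.

\paragraph{Signals.} A signal is a function $\vartheta\ge0$ with
$\int\vartheta\,dn<\infty$, and changes the intensity to $(1+\vartheta)n$. A
family of signals is described by an arbitrary prior $\pi$. Under the alternative
$\PP_1$, we draw $\vartheta\sim\pi$ and then the data. An upper bound on the power
under $\PP_1$ also bounds the worst-case power over the family.

\paragraph{Detectability.} For an exposure (relative luminosity) $t>0$, let
$\delta(t)$ be the total variation distance between the Poisson process with
intensity $tn$ and the $\pi$-mixture of those with intensity
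$t(1+\vartheta)n$. It is the largest value of power minus size among all tests at
that exposure, with $n$ known. By thinning, $\delta$ is nondecreasing. The family
has a \emph{sharp threshold} $t_c\in(0,\infty)$ if $\delta(t)\to0$ for $t<t_c$ and
$\delta(t)\to1$ for $t>t_c$.

\paragraph{Fits and scores.} Fix a training fraction $f\in(0,1)$ and Borel sets
$B_1,\dots,B_R\subset[0,1]$ of measure $1-f$. Learner $k$ is any measurable map
that takes $W$ and the events with labels outside $B_k$, and returns a witness
$\phi_k\in L^2(n)$ and a summary $v_k\in\mathbb R^d$. It may know $n$ and $\pi$.
Its held-out score and the conditional null variance of that score are
\begin{equation}\label{eq:score}
S_k=\sum_{i:\,u_i\in B_k}\phi_k(X_i)-(1-f)\int\phi_k\,dn,\qquad
\sigma_k^2=(1-f)\int\phi_k^2\,dn .
\end{equation}
The standardized and pooled scores are
\begin{equation}\label{eq:pooled}
Z_k=\frac{S_k}{\sigma_k},\qquad
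\bar Z=\frac{\sum_kS_k}{(\sum_k\sigma_k^2)^{1/2}},
\end{equation}
with $0/0=0$. In $K$-fold cross-fitting, $R=K$, $f=1-1/K$ and the $B_k$ are
disjoint. The folds are then independent Poisson processes under the null, as in
the calibration of Ref.~\cite{Lei}. We also let the $B_k$ overlap or coincide,
which covers repeated splits and several witnesses per fold.

\paragraph{Decision rules.} A rule is a rejection region
$\Gamma\subset\mathbb R^{R(d+1)}$ for $(S_k,v_k)_{k\le R}$. It is \emph{monotone}
if increasing any $S_k$ preserves rejection. It has \emph{complexity}
$\kappa=q\Delta$ if membership is determined by the signs of $q\ge1$ polynomials
of degree at most $\Delta\ge1$. For example, with $v_k=\sigma_k^2$ the rule
$\bar Z>z$ is monotone and has complexity $6$. Thresholds on the maximum or the
median of the $Z_k$ also qualify. The threshold may come from an analytic formula
or from pseudo-experiments. For $\epsilon\ge0$, let
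\[
\mathcal E_\epsilon=\big\{(S_k+\epsilon\sigma_k,\,v_k)_{k\le R}\in\Gamma\big\}.
\]
Thus $\mathcal E_0$ is rejection, and $\mathcal E_\epsilon$ is rejection after
each score is raised by $\epsilon$ standard deviations.

\paragraph{Blindness.} A statistic $Z$ is \emph{blind} if, for every
$z\in\mathbb R$ and $\zeta>0$,
\begin{equation}\label{eq:blind}
\PP_0(Z>z+\zeta)-o(1)\le\PP_1(Z>z)\le\PP_0(Z>z-\zeta)+o(1).
\end{equation}
It then has the same limit laws under both hypotheses. In particular, if it has a
continuous limit law under the null, such as $N(0,1)$, power minus size tends to
zero at every threshold.

\section{The reach of cross-fitting}\label{sec:main}

\subsection{A bound for all learners}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a monotone rule of complexity $\kappa$. Let $J\ge1$ and
$m\ge R(d+1)$ be integers, let $0<\epsilon\le1$, and put
$\delta=\delta\big(f+(1-f)/J\big)$. For every signal family and all learners,
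\begin{equation}\label{eq:main}
\PP_1(\mathcal E_0)\le\PP_0(\mathcal E_{2\epsilon})
+\sqrt{\frac{8R(d+1)\log(8e\kappa m)}{m}}
+\frac{58RJ^2m^R\,\delta}{\epsilon^2}.
\end{equation}
The same inequality holds with $\PP_0$ and $\PP_1$ exchanged.
\end{theorem}

The Reference and the signals enter the error terms only through $\delta$. The
number of events, the dimension of the features and the size or stability of the
witnesses do not appear. The bound is useful under the following condition.
\begin{itemize}
\item \emph{Undetectability} (U). For some fixed $\gamma>0$,
$\delta(f+\gamma)\to0$.
\end{itemize}
With $R,d,\kappa$ fixed, take $J\ge(1-f)/\gamma$ and let $m\to\infty$ and
$\epsilon\to0$ slowly. Both error terms vanish, so the power is asymptotically at
most the size, up to a vanishing shift of the scores. This remains true when
$\delta(1)\to1$, that is, when the full data set identifies the hypothesis with
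vanishing error.

\subsection{Consequences for the test statistics}

Estimated nuisances and variance corrections lead to statistics of the form
\begin{equation}\label{eq:Z}
Z=\frac{\sum_k(S_k-c_k)}{\sqrt{\hat V}},\qquad
\hat V=\sum_kV_k+\sum_{j\ne k}\langle G_j,G_k'\rangle ,
\end{equation}
with $Z=0$ if $\hat V\le0$. Here learner $k$ supplies real numbers $c_k,V_k$ and
vectors $G_k,G_k'$ in a separable real Hilbert space of any dimension.

In the statistic of Ref.~\cite{Lei}, $c_k$ accounts for centering at the fitted
null, and the data and Reference variances go into $V_k$. The auxiliary variance
is the squared norm of a sum of $K$ vectors, one from each fit. Each summand of
the correction $\hat V_{\rm fit}$ is the trace of a product of two finite-rank
operators, one from each of two fits, and hence a Hilbert--Schmidt inner product.
That statistic therefore has the form~\eqref{eq:Z} whenever the measure used for
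the overlaps in $\hat V_{\rm fit}$ does not depend on the data, as when the
nuisances are known. We need one condition on the denominator.
\begin{itemize}
\item \emph{Variance} (V). With
$T=\sum_k(\sigma_k^2+\|G_k\|^2+\|G_k'\|^2)$, we have
$\limsup\PP(T>C\hat V)\to0$ as $C\to\infty$, under both hypotheses.
\end{itemize}
The pooled score $\bar Z$ always satisfies (V).

\begin{corollary}\label{cor:blind}
Fix $R$ and $f$, and assume (U). For all learners:
\begin{enumerate}
\item[(a)] $\E_1g(Z_1,\dots,Z_R)-\E_0g(Z_1,\dots,Z_R)\to0$ for every bounded
continuous function $g$;
\item[(b)] $\bar Z$ is blind, and so is every statistic~\eqref{eq:Z} that
satisfies (V).
\end{enumerate}
\end{corollary}

\subsection{A matching learner}

A test that detects a signal need not say what the signal is, whereas a witness
must commit to one function. The next result shows that a suitable function can
always be extracted.

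\begin{theorem}\label{thm:ach}
Fix $R$ and $f$. Suppose that $0\le\vartheta\le\bar\vartheta$ for a constant
$\bar\vartheta$ and that $\delta(f)\to1$. There is a learner, depending on $n$ and
$\pi$, for which every $Z_k$, and hence $\bar Z$, tends to $+\infty$ in
$\PP_1$-probability.
\end{theorem}

The learner reads its training events in label order and integrates the running
posterior mean of $\vartheta$, up to a stopping time. Under the null,
$\E_0Z_k^2\le1$ and $\bar Z^2\le\sum_kZ_k^2$. Rejecting when
$\bar Z>\sqrt{R/\alpha}$ is therefore valid at level $\alpha$, and has power
tending to one. Applying both results with $tn$ in place of $n$ gives the
threshold.

\begin{corollary}\label{cor:threshold}
Fix $K\ge2$. Suppose that $n$ is known, that $0\le\vartheta\le\bar\vartheta$, and
that the family has a sharp threshold $t_c$. Consider $K$-fold cross-fitting at
exposure $t$. If $t<t_cK/(K-1)$, the conclusions of Corollary~\ref{cor:blind}
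hold for every learner. If $t>t_cK/(K-1)$, some learner gives power tending to one
at every fixed level, using either $\bar Z$ or the single score $Z_1$.
\end{corollary}

\subsection{Why restrictions are needed}

The extra exposure $\gamma$ in (U) cannot be set to zero.

\begin{proposition}\label{prop:sliver}
For every $f\in(0,1)$ there are signal families with $\delta(f)\to0$, and
learners for which $Z_k\to+\infty$ in $\PP_1$-probability.
\end{proposition}

Some limit on the summaries and the rule is also necessary. With $M$ bins, each
fit could report its whole training histogram, and a rule with $d=\kappa=M$ could
then rebuild the data and scan them. A rule of unrestricted complexity could read
the same information from the digits of one real number. The restriction to
signals that add events is less essential: Appendix~\ref{app:deficit} extends
Theorem~\ref{thm:main} to small deficits.

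\section{A narrow resonance}\label{sec:res}

\subsection{Setup}

There are $M\to\infty$ bins, each with known expected background $b$, where
$b/\log M\to\infty$. The signal adds
\begin{equation}\label{eq:s}
s=\sqrt{2\ell\,b\log M}
\end{equation}
expected events to one bin, chosen uniformly. The fixed parameter $\ell>0$ is
proportional to the exposure. The unrestricted detection threshold is $\ell=1$,
as in the classical Gaussian problem~\cite{IS}, and scanning the bins attains it.

The natural witness is the indicator of a bin $\hat\jmath_k$ with the largest
training count. Let $N_{k,j}$ be the count of fold $k$ in bin $j$. For this
witness $\bar Z=(N^{\rm cf}-b)/\sqrt b$, where
$N^{\rm cf}=\sum_kN_{k,\hat\jmath_k}$. With
$\bar F_b(x)=\PP\{\mathrm{Poisson}(b)\ge x\}$, define
\begin{equation}\label{eq:p}
p=\min\{1,\;M\bar F_b(N^{\rm cf})\}.
\end{equation}

\subsection{Validity and power}

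\begin{theorem}\label{thm:res}
Fix $K\ge2$ and let $f=1-1/K$.
\begin{enumerate}
\item[(a)] If $\ell<K/(K-1)$, the conclusions of Corollary~\ref{cor:blind} hold
for every learner. Moreover, $\bar Z$ remains blind when it pools any
$R=o(\log M/\log\log M)$ fits with training fraction $f$.
\item[(b)] The $K$-fold $p$-value~\eqref{eq:p} is valid in finite samples. If
$\ell>K/(K-1)$, then $-\log p/\log M\to\ell-1$ in $\PP_1$-probability.
\item[(c)] If $\ell>1$, every valid $p$-value $p'$ computed from the full data
satisfies $\PP_1(-\log p'/\log M\ge\ell-1+\zeta)\to0$ for each $\zeta>0$.
\end{enumerate}
\end{theorem}

For $1<\ell<K/(K-1)$, a scan reports a global $p$-value that decays as a power of
$M$, while the cross-fitted scores behave as if there were no signal, whatever
the learner. Above $K/(K-1)$, all fits select the correct bin with high
probability and the cross-fitted count equals the count used by the scan. The
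exponent of~\eqref{eq:p} thus jumps from $0$ to $1/(K-1)$ at the threshold.

\section{Discussion}\label{sec:disc}

\paragraph{What rotating the folds achieves.} Under the assumptions of
Corollary~\ref{cor:threshold}, cross-fitting has the same threshold as one of its
splits. The extra exposure is $100\%$ for $K=2$, $25\%$ for $K=5$ and $11\%$ for
$K=10$. For $K=2$ this gives an asymptotic form of the observation of
Ref.~\cite{GLPW}, valid for every learner and even after the two halves exchange
roles. Cross-fitting does strengthen evidence once a good witness exists: for a
fixed witness, the mean of $\bar Z$ is $\sqrt K$ times that of $Z_1$. The modest
cost at $K=10$ supports the choice made in Ref.~\cite{Lei}. We do not claim that
it accounts for the finite-sample gap on the resonance reported there.

\paragraph{The source of the loss.} The loss comes from reading the held-out
events through a few sums. Let $L_t$ be the mixture likelihood ratio of the
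events with labels up to $t$. Then $L_1/L_f$ is also a held-out likelihood ratio,
that of the posterior predictive distribution. If $\delta(f)\to0$, then $L_f\to1$
in probability under both hypotheses, so this ratio is asymptotically equivalent
to the optimal statistic $L_1$. It keeps all candidate signals in play until the
held-out events are seen.

\paragraph{Limitations and outlook.}
\begin{itemize}
\item \emph{Finite samples and small levels.} For fixed $R,d,\kappa,J$, balancing
the terms of~\eqref{eq:main} gives a shift and an error of order
$\delta^{1/(2R+3)}$, up to a logarithm. This is too slow to give useful numbers at
benchmark sizes. The error is additive, so it does not compare probabilities
smaller than itself.
\item \emph{Nuisances.} Theorem~\ref{thm:main} allows them, but measures
detectability with the Reference known. It need not be sharp when a nuisance can
imitate the signal. We have not treated $\hat V_{\rm fit}$ when (V) fails or when
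its overlap measure is estimated from the data.
\item \emph{Other designs.} Our proofs use independent labels, and do not cover
exactly balanced folds or leave-one-out fitting. We do not know the best
dependence of~\eqref{eq:main} on $R$, or whether the shift $\epsilon$ can be
removed.
\end{itemize}

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We build a family of data sets containing many incomplete copies of the signal,
which are undetectable. One bit, stored at a hidden address, decides whether a
complete copy is present. Each fit is unaware of one coordinate of the address,
and a counting argument shows that the rule cannot recover the bit.

\subsection{Superposing undetectable signals}

Let $\Xi_0$ be a Poisson process on $\mathcal X\times[0,1]$ with intensity
$n\otimes du$. A \emph{signal process} is obtained by drawing $\vartheta\sim\pi$
and then a Poisson process with intensity $\vartheta n\otimes du$. We write
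$\Xi|_H$ for the events of $\Xi$ with labels in $H$, and $|H|$ for Lebesgue
measure.

\begin{lemma}\label{lem:super}
Let $\Xi_1,\dots,\Xi_N$ be signal processes and $\Psi$ any point process,
independent of each other and of $\Xi_0$. If $|H_i|\le t$ for all $i$, the laws of
$\Xi_0+\Psi+\sum_i\Xi_i|_{H_i}$ and $\Xi_0+\Psi$ are within $N\delta(t)$ in total
variation.
\end{lemma}

\begin{proof}
The processes $\Xi_0+\Xi_i|_{H_i}$ and $\Xi_0$ agree outside $H_i$, and that part
is independent of the rest. Inside $H_i$ they are the two experiments at exposure
$|H_i|$, with uninformative labels. Their distance is therefore at most
$\delta(t)$. Adding the same independent process to both cannot increase it.
Remove the $\Xi_i$ one at a time and apply the triangle inequality.
\end{proof}

Adjoining the independent variable $W$ does not change these distances.

\subsection{The addressed data sets}

Let $I=\{1,\dots,m\}^R$ and $Q=m^R$. Take signal processes $(\Xi_i)_{i\in I}$,
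independent of each other and of $(\Xi_0,W)$. For an address $a\in I$ and a table
$\beta\in\{0,1\}^I$, define
\begin{equation}\label{eq:decoy}
\mathcal D(a,\beta)=\Xi_0+\sum_{i:\,\beta_i=1}\Xi_i|_{H(i,a)},\qquad
H(i,a)=[0,1]\setminus\bigcup_{k:\,i_k\ne a_k}B_k .
\end{equation}
These data sets have two properties.
\begin{description}
\item[(P1)] For fixed $(a,\beta)$, the law of $\mathcal D(a,\beta)$ is within
$Q\delta$ of $\PP_{\beta_a}$. Indeed $H(a,a)=[0,1]$, while $|H(i,a)|\le f$ for
$i\ne a$, so Lemma~\ref{lem:super} applies with $\Psi=\beta_a\Xi_a$.
\item[(P2)] The training events of fit $k$ do not depend on $a_k$, because
$H(i,a)\setminus B_k$ does not.
\end{description}
Run the learners on $\mathcal D(a,\beta)$. Let $S_k^0$ be the
score~\eqref{eq:score} with the resulting witness, but with the sum restricted to
the events of $\Xi_0$. Write $a_{-k}$ for $a$ without its $k$th coordinate. By
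(P2), once the processes and $W$ are fixed, $S_k^0$, $\sigma_k$ and $v_k$ are
functions of $(a_{-k},\beta)$ alone.

\subsection{The held-out signal events are negligible}

\begin{lemma}\label{lem:held}
For every fixed $(a,\beta)$ and $k$,
\[
\PP\big(|S_k-S_k^0|>\epsilon\sigma_k\big)\le 28J^2Q\delta/\epsilon^2 .
\]
\end{lemma}

\begin{proof}
Partition $B_k$ into $J$ sets of measure $(1-f)/J$, and let $C$ be one of them.
Define
\[
U=\frac1{\sigma_k}\Big(\sum_{(x,u)\in\Xi_0|_C}\phi_k(x)-|C|\int\phi_k\,dn\Big),
\]
and let $Y$ be the sum of $\phi_k/\sigma_k$ over the other events of
$\mathcal D(a,\beta)$ with labels in $C$. If $\sigma_k=0$, then almost surely
$\phi_k$ vanishes at all held-out events, and we read $\phi_k/\sigma_k$ as zero.

The process $\Xi_0|_C$ is independent of the training events, the signal
processes and $W$, which together determine $\phi_k$ and $Y$. Given these, $U$ has
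characteristic function
\[
\chi(\omega)=\exp\Big\{|C|\int\big(e^{\mathrm i\omega\phi_k/\sigma_k}-1
-\mathrm i\omega\phi_k/\sigma_k\big)\,dn\Big\}.
\]
For $0\le\omega\le1$ we have $|\chi(\omega)|\ge e^{-\omega^2/2}>1/2$. Hence
\[
F=e^{\mathrm i\omega(U+Y)}/\chi(\omega)
\]
satisfies $|F|\le2$ and $\E F=\E e^{\mathrm i\omega Y}$.

Now $U+Y$ is the centered and scaled sum over all events with labels in $C$. So
$F$ is a function of $W$ and of the data with labels in $B_k^c\cup C$, a set of
measure $f+(1-f)/J$. On null data this function has mean $1$. By
Lemma~\ref{lem:super}, applied to all the signal processes including $\Xi_a$, the
data on this set are within $Q\delta$ of null data. Consequently
\begin{equation}\label{eq:cf}
\big|1-\E e^{\mathrm i\omega Y}\big|\le4Q\delta,\qquad 0\le\omega\le1 .
\end{equation}
Take real parts and integrate over $\omega$. Since
$1-(\sin y)/y\ge\min(y^2,1)/7$, we obtain $\E\min(Y^2,1)\le28Q\delta$.

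Finally, $(S_k-S_k^0)/\sigma_k$ is the sum of the $J$ variables $Y$. The function
$\min(|y|,1)$ is subadditive, so Minkowski's inequality gives
$\E\min\{(S_k-S_k^0)^2/\sigma_k^2,1\}\le28J^2Q\delta$. Markov's inequality
completes the proof.
\end{proof}

\subsection{The rule cannot recover the bit}

We use Warren's bound~\cite{Warren} in the form of Ref.~\cite{GJ}: $N$ real
polynomials of degree at most $\Delta$ in $r\le N$ variables realize at most
$(8e\Delta N/r)^r$ sign vectors in $\{-,0,+\}^N$. Define
\[
D(a,\beta)=\mathbf 1\big[(S_k^0+\epsilon\sigma_k,\,v_k)_{k\le R}\in\Gamma\big].
\]

\begin{lemma}\label{lem:count}
Let $a$ and $\beta$ be uniform, independent of each other and of everything else.
Then
\[
\big|\PP(D=1\mid\beta_a=1)-\PP(D=1\mid\beta_a=0)\big|
\le\sqrt{\frac{8R(d+1)\log(8e\kappa m)}m}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal A\subset\{0,1\}^I$ consist of all arrays of the form
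\[
A_a=\mathbf 1\big[(w_k(a_{-k}))_{k\le R}\in\Gamma\big],\qquad
w_k:\{1,\dots,m\}^{R-1}\to\mathbb R^{d+1}.
\]
The functions $w_k$ comprise $r=R(d+1)m^{R-1}$ real variables. The array is
determined by the signs of $N=qQ\ge r$ polynomials of degree at most $\Delta$ in
them. As $N/r\le qm$,
\[
\log|\mathcal A|\le\frac{R(d+1)}m\,Q\log(8e\kappa m).
\]
Condition on the processes and $W$. By (P2), $D(\cdot,\beta)\in\mathcal A$ for
every $\beta$. For a fixed $A\in\mathcal A$, the sum $\sum_a(2\beta_a-1)A_a$ is
sub-Gaussian with variance proxy $Q$. The maximal inequality for finitely many
sub-Gaussian variables gives
\[
\E\big[(2\beta_a-1)D(a,\beta)\big]
\le\frac1Q\,\E\max_{A\in\mathcal A}\sum_{i\in I}(2\beta_i-1)A_i
\le\sqrt{\frac{2\log|\mathcal A|}Q}.
\]
The same bound holds with the opposite sign. Since $\beta_a$ is a fair bit, the
left-hand side is half the difference of the two conditional probabilities.
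Averaging over the processes and $W$ proves the claim.
\end{proof}

\subsection{Conclusion of the proof}

If $|S_k-S_k^0|\le\epsilon\sigma_k$ for all $k$, then
$S_k\le S_k^0+\epsilon\sigma_k\le S_k+2\epsilon\sigma_k$. On this event
monotonicity shows that $\mathcal E_0$ implies $D=1$, and that $D=1$ implies
$\mathcal E_{2\epsilon}$. Put $\rho=29RJ^2Q\delta/\epsilon^2$. By (P1),
Lemma~\ref{lem:held} and a union bound, for every fixed $(a,\beta)$,
\[
\PP_{\beta_a}(\mathcal E_0)-\rho\le\PP\{D(a,\beta)=1\}
\le\PP_{\beta_a}(\mathcal E_{2\epsilon})+\rho .
\]
Average the first inequality over the pairs with $\beta_a=1$ and the second over
those with $\beta_a=0$. Lemma~\ref{lem:count} then gives~\eqref{eq:main}.
Exchanging the two values of the bit gives the reverse statement.\qed

\subsection{Signals with small deficits}\label{app:deficit}

\begin{proposition}
Suppose only that $\vartheta\ge-\eta$, where $\eta\ge0$ and $Q\eta\le1/2$. Let
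$\delta'$ be the total variation distance, at exposure $f+(1-f)/J$, between the
intensity $(1-Q\eta)n$ and the $\pi$-mixture of the intensities
$(1-Q\eta+\vartheta)n$. Then Theorem~\ref{thm:main} holds with
$\delta=\delta'+\eta$.
\end{proposition}

\begin{proof}
Give $\Xi_0$ the intensity $(1-Q\eta)n$ and $\Xi_i$ the intensity
$(\eta+\vartheta_i)n$, with independent $\vartheta_i\sim\pi$. On the labels
where~\eqref{eq:decoy} omits $\Xi_i$, insert instead an independent Poisson
process $\Xi_i'$ with intensity $\eta n$. If every $\Xi_i$ is replaced by $\Xi_i'$
the data have law $\PP_0$, and if only a complete $\Xi_a$ remains they have law
$\PP_1$. As in Lemma~\ref{lem:super}, each replacement on a set of measure at most
$f+(1-f)/J$ costs at most $\delta'$. So (P1) and (P2) persist.

Center $S_k^0$ and $U$ at their own conditional means, let $\chi$ be the new
conditional characteristic function of $U$, and subtract
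$Q\eta|C|\int\phi_k\,dn/\sigma_k$ from $Y$. Then $U+Y$ is the same function of the
data as before. On null data $Y$ has mean zero and variance at most $Q\eta$, so the
mean of $F$ is within $Q\eta/2$ of $1$. Thus~\eqref{eq:cf} holds with
$\delta=\delta'+\eta$, and the remaining steps are unchanged.
\end{proof}

\section{Proof of Corollary~\ref{cor:blind}}

Fix $J\ge(1-f)/\gamma$, so that $\delta\to0$ in Theorem~\ref{thm:main}.

\paragraph{Part (a).} With $v_k=\sigma_k$, the event $\{Z_k>z_k\text{ for all }k\}$
is a monotone rule of complexity at most $2R$. Let $m\to\infty$ and $\epsilon\to0$
slowly. Theorem~\ref{thm:main} bounds its probability under either hypothesis by
that of $\{Z_k>z_k-2\epsilon\text{ for all }k\}$ under the other, plus $o(1)$.
Because $\E_0Z_k^2\le1$, every subsequence has a further subsequence along which
$(Z_k)_k$ has a limit law under $\PP_0$. Along it, the upper-orthant probabilities
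under $\PP_1$ converge to those of the same law at its continuity points. So
$(Z_k)_k$ has that limit under $\PP_1$ too, which proves (a).

\paragraph{Part (b).} We replace the Hilbert-space vectors by random projections.
Add to $W$ independent isonormal Gaussian processes $\xi_1,\dots,\xi_L$ on the
Hilbert space, and put
\[
\tilde V=\sum_kV_k+\frac1L\sum_{l=1}^L\sum_{j\ne k}\xi_l(G_j)\,\xi_l(G_k').
\]
Given everything but the $\xi_l$, the product $\xi_l(G_j)\xi_l(G'_k)$ has mean
$\langle G_j,G_k'\rangle$ and variance at most $2\|G_j\|^2\|G_k'\|^2$. Hence
$\tilde V$ has conditional mean $\hat V$ and standard deviation at most
$RT\sqrt{2/L}$. Define $\tilde Z$ by~\eqref{eq:Z} with $\tilde V$ in place of
$\hat V$, and let $L\to\infty$.

On $\{T\le C\hat V,\ \hat V>0\}$ we have $\tilde V/\hat V\to1$ in probability and
$\sum_k\sigma_k\le(RC\hat V)^{1/2}$. On $\{T\le C\hat V,\ \hat V=0\}$ we have
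$T=\tilde V=0$, so $Z=\tilde Z=0$. By (V) these two cases have total probability
arbitrarily close to one, under both hypotheses.

Let $v_k$ consist of $c_k$, $V_k$ and the $2L$ projections of $G_k$ and $G_k'$, so
that $d=2L+2$. With $S=\sum_k(S_k-c_k)$, the event $\tilde Z>y$ is monotone and is
determined by the signs of $S$, $\tilde V$ and $S^2-y^2\tilde V$. It has
complexity $6$. Let $L,m\to\infty$ and $\epsilon\to0$ slowly, with
$L\log m/m\to0$, so that both error terms in~\eqref{eq:main} vanish. Raising each
$S_k$ by $2\epsilon\sigma_k$ changes $\tilde Z$ by $o_P(1)$. Therefore
\begin{align*}
\PP_1(Z>z)&\le\PP_1(\tilde Z>z-\zeta/3)+o(1)\\
&\le\PP_0(\tilde Z>z-2\zeta/3)+o(1)\le\PP_0(Z>z-\zeta)+o(1).
\end{align*}
Exchanging the hypotheses gives the other half of~\eqref{eq:blind}. The pooled
score is the case $c_k=0$, $V_k=\sigma_k^2$, $G_k=G_k'=0$.\qed

\section{Construction of the witnesses}

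\subsection{Proof of Theorem~\ref{thm:ach}}

Fix $k$. Map the training labels to $[0,f]$ by $u\mapsto|[0,u]\setminus B_k|$ and
regard them as times. Let $N(dx,du)$ be the training process, and define
\begin{gather*}
L_t^\vartheta=e^{-t\int\vartheta\,dn}\prod_{u_i\le t}\{1+\vartheta(X_i)\},\qquad
L_t=\int L_t^\vartheta\,d\pi,\\
h_t(x)=\frac1{L_{t-}}\int\vartheta(x)\,L_{t-}^\vartheta\,d\pi\in[0,\bar\vartheta].
\end{gather*}
The likelihood ratio $L_t$ is multiplied by $1+h_t(x)$ at an event $(x,t)$, and
has logarithmic derivative $-\int h_t\,dn$ between events. Thus
\[
\log L_t=\int_0^t\!\!\int\log(1+h_u)\,dN-\int_0^t\!\!\int h_u\,dn\,du .
\]
By the change-of-intensity theorem for point processes~\cite{Bremaud}, a
likelihood ratio of this form means that under $\PP_1$ the process $N$ has
intensity $(1+h_u)n$ in its own filtration. When $\vartheta$ is added to the
filtration, the intensity is $(1+\vartheta)n$.

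For a constant $A>0$, put
\begin{gather*}
I_t=\int_0^t\!\!\int h_u^2\,dn\,du,\qquad
\tau=\min\big(f,\inf\{t:I_t=A\}\big),\\
\phi_k(x)=\int_0^\tau h_u(x)\,du .
\end{gather*}
By the Cauchy--Schwarz inequality, $\int\phi_k^2\,dn\le A$.

\paragraph{The level $A$ is reached.} Since $(1+x)\log(1+x)-x\le x^2/2$ for
$x\ge0$, compensating the first integral gives $\E_1\log L_\tau\le A/2$. Also
$\E_1(\log L_\tau)_-=\E_0[L_\tau(\log L_\tau)_-]\le1$. On $\{I_f<A\}$ we have
$\tau=f$. So for $y>0$,
\[
\PP_1(I_f<A)\le\PP_1(L_f\le e^y)+\PP_1(\log L_\tau>y)
\le e^y\{1-\delta(f)\}+\frac{A/2+1}y ,
\]
where we used $\E_1\min(1,1/L_f)=1-\delta(f)$. Take $y=A^2$, and let $A\to\infty$
slowly enough that $e^{A^2}\{1-\delta(f)\}\to0$. Then $\PP_1(I_\tau=A)\to1$.

\paragraph{The witness is aligned with the signal.} We have the identity
\begin{align*}
\int\phi_k\vartheta\,dn-I_\tau
&=\int_0^\tau\!\!\int h_u\,\{dN-(1+h_u)\,dn\,du\}\\
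&\quad-\int_0^\tau\!\!\int h_u\,\{dN-(1+\vartheta)\,dn\,du\}.
\end{align*}
Each term on the right is a stopped martingale in one of the two filtrations,
with second moment at most $(1+\bar\vartheta)A$. Hence
$\int\phi_k\vartheta\,dn=A+O_P(\sqrt A)$.

Given $\vartheta$ and the training events, $S_k$ has mean
$(1-f)\int\phi_k\vartheta\,dn$ and variance at most $(1+\bar\vartheta)A$. Thus
$S_k=(1-f)A+O_P(\sqrt A)$, while $\sigma_k\le\sqrt A$. This gives
$Z_k\to+\infty$. Finally, $\bar Z\ge\min_kZ_k$ whenever all the $Z_k$ are
positive.\qed

\subsection{Proof of Proposition~\ref{prop:sliver}}

Take $M$ bins of unit background. Independently in each bin, let
$\vartheta(j)=\mu$ with probability $w$ and $\vartheta(j)=0$ otherwise, where
$w^2=e^{-f\mu^2}/(\mu M)$ and $\mu\ge1$. Let $N_j$ be the training count and
$\Lambda_j=(1+\mu)^{N_j}e^{-f\mu}$, so that $\E_0\Lambda_j=1$ and
$\E_0\Lambda_j^2=e^{f\mu^2}$. The training likelihood ratio
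$\prod_j\{1+w(\Lambda_j-1)\}$ has null second moment at most
$\exp(Mw^2e^{f\mu^2})=e^{1/\mu}$. Hence
$\delta(f)\le\frac12(e^{1/\mu}-1)^{1/2}$.

Use the witness $\phi_k(j)=\Lambda_j$. First fix $\mu$ and let $M\to\infty$, so
that $w\to0$ and $Mw\to\infty$. The variable $\Lambda_j$ has all moments whether
or not the bin contains signal, and its mean in a signal bin is $e^{f\mu^2}$. By
the law of large numbers, under $\PP_1$,
\begin{gather*}
\sum_j\Lambda_j^2=\{1+o_P(1)\}Me^{f\mu^2},\qquad
\sum_j\vartheta(j)\Lambda_j^2=o_P(M),\\
\sum_j\vartheta(j)\Lambda_j=\{1+o_P(1)\}\,\mu Mw\,e^{f\mu^2}.
\end{gather*}
Given $\vartheta$ and the training events, the variance of $Z_k$ therefore tends
to $1$ in probability, and its mean tends to
$\mu\{(1-f)Mw^2e^{f\mu^2}\}^{1/2}=\{(1-f)\mu\}^{1/2}$. Letting $\mu\to\infty$
sufficiently slowly gives both conclusions.\qed

\section{Proof of Theorem~\ref{thm:res}}

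\paragraph{Part (a).} At exposure $t$, let $N_j$ be the count in bin $j$. The
likelihood ratio is $L=M^{-1}\sum_j\Lambda_j$, where
$\Lambda_j=(1+s/b)^{N_j}e^{-ts}$. Since $s/b\to0$, for fixed $r\in(1,2]$,
\[
\E_0\Lambda_j^r=\exp\big\{tb\,[(1+s/b)^r-1-rs/b]\big\}=M^{r(r-1)t\ell+o(1)}.
\]
The von Bahr--Esseen inequality~\cite{vBE} states that
$\E|\sum_jY_j|^r\le2\sum_j\E|Y_j|^r$ for independent centered $Y_j$ and
$1\le r\le2$. It gives
\[
\{2\delta(t)\}^r\le\E_0|L-1|^r\le2M^{1-r}(1+\E_0\Lambda_1^r)
=M^{-(r-1)(1-rt\ell)+o(1)} .
\]
If $t\ell<1$, take $r<1/(t\ell)$ to get $\delta(t)\le M^{-c}$ for some $c>0$ and
all large $M$. When $f\ell<1$, fix $J$ with $\{f+(1-f)/J\}\ell<1$. Then (U) holds
and Corollary~\ref{cor:blind} applies.

For growing $R$, use Theorem~\ref{thm:main} with $v_k=\sigma_k^2$, $\kappa=6$,
$m=\lceil\log^2M\rceil$ and $\epsilon=1/\log M$. Then $R\log m/m\to0$ and
$m^R=M^{o(1)}$, so both error terms vanish. The shift of the scores changes
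$\bar Z$ by at most $2\epsilon\sqrt R\to0$, which proves blindness.

\paragraph{Part (c).} Take $t=1$ and let $j^*$ be the signal bin. Under $\PP_1$,
$N_{j^*}=b+s+O_P(\sqrt b)$, so $\Lambda_{j^*}=M^{\ell+o_P(1)}$. The other bins
contribute a term of mean at most $1$ to $L$. As $\ell>1$, it follows that
$\PP_1(L>M^{\ell-1+\zeta/2})\to0$. For any valid $p'$, a change of measure gives
\[
\PP_1(p'\le M^{1-\ell-\zeta})
\le o(1)+M^{\ell-1+\zeta/2}\,\PP_0(p'\le M^{1-\ell-\zeta})\to0 .
\]

\paragraph{Part (b).} Let $j^\circ$ maximize the full count $N_j$, and write
$N_{-k,j}=N_j-N_{k,j}$. Since $\hat\jmath_k$ maximizes $N_{-k,j}$,
\[
N_{k,\hat\jmath_k}=N_{\hat\jmath_k}-N_{-k,\hat\jmath_k}
\le N_{j^\circ}-N_{-k,j^\circ}=N_{k,j^\circ}.
\]
Summing over $k$ gives $N^{\rm cf}\le\max_jN_j$. So $p$ is at least the Bonferroni
$p$-value of the scan, and is valid.

Suppose now that $f\ell>1$, and choose $\theta\in(0,1)$ with $\theta^2f\ell>1$. We
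use the Chernoff bound
\[
\bar F_\lambda(\lambda+x)\le\exp\big\{-x^2/[2(\lambda+x)]\big\},\qquad x\ge0 .
\]
A bin without signal has training count at least $fb+\theta fs$ with probability
at most $M^{-\theta^2f\ell+o(1)}=o(1/M)$. The signal bin exceeds this level with
probability tending to one, by Chebyshev's inequality. Hence, with probability
tending to one, all $K$ fits select $j^*$ and
$N^{\rm cf}=N_{j^*}=b+s\{1+o_P(1)\}$. The Chernoff bound then gives
$p\le M^{1-\ell+o_P(1)}$, and part (c) gives the matching lower bound.\qed

\end{document}
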